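\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Div}{div}

\title{Annealing by Adding Particles: An Exact Criterion for Global Convergence of the Interacting Particle Langevin Algorithm}
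\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the interacting particle Langevin algorithm (IPLA) for maximum marginal likelihood estimation, the number of particles is an inverse temperature. Its authors suggested that adding particles over time should give a global optimiser, and that the noise in the parameter would be essential without convexity. We prove sharp forms of both statements. Consider a dissipative model whose log marginal likelihood is a Morse function. Run the discretised algorithm with $N$ particles for a time $T_N\ge N^4$, with a step size polynomially small in $N$, then add one particle and repeat. The likelihood converges almost surely to its global maximum if and only if $\sum_N T_Ne^{-ND_\star}=\infty$, where $D_\star$ is the depth of the deepest spurious maximum of the log marginal likelihood. The latent variables do not enter this criterion, even when their posterior is multimodal. We also determine, for each schedule, which local maxima can trap the algorithm. Finally, we show that the noise level of IPLA is the only one with this property. If the variance of the parameter noise is multiplied by any $\tau\neq1$, there is a model with Gaussian posteriors on which every schedule fails, and on which slow schedules converge almost surely to a spurious maximum. For particle gradient descent ($\tau=0$), any local maximum can be made the limit by changing the latent variables and leaving the likelihood unchanged.
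\end{abstract}

\section{Introduction}

A latent variable model specifies a joint density $p_\theta(x,y)$ for observed data $y$ and an unobserved variable $x$. The parameter is usually estimated by maximising the marginal likelihood $k(\theta)=\int p_\theta(x,y)\,dx$. This integral is rarely available in closed form, and it often has several local maxima. The expectation maximisation (EM) algorithm \cite{DLR} is a local method, and the maximum that it finds depends on where it starts.

A recent family of methods replaces the expectation step by $N$ Langevin particles. Particle gradient descent (PGD) \cite{KLJ} moves $\theta$ along a gradient averaged over the particles. The interacting particle Langevin algorithm (IPLA) of Akyildiz, Crucinio, Girolami, Johnston and Sabanis \cite{IPLA} adds to this update a noise of variance $2/N$ per unit time, which makes the stationary law of $\theta$ proportional to $k(\theta)^N$. Error bounds for these methods and their variants are known under convexity \cite{IPLA,JMS,VOA,AOS} and under an extended log-Sobolev inequality \cite{CKPJ}. Each of these hypotheses excludes spurious local maxima. In that regime PGD and IPLA behave alike, and the visible effect of the added noise is a larger variance.

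The case for IPLA therefore rests largely on two predictions made in \cite{IPLA}. The first is that it can be turned into an annealing method by introducing particles as time goes on. The second is that the parameter noise will be crucial for nonconvex problems. Neither follows from the classical theory of annealing. Cooling now changes the dimension of the state space. Only $\theta$ is cooled, while each particle stays at temperature one in a landscape that may have its own barriers. Moreover, PGD also has fluctuations of size $N^{-1/2}$ in $\theta$, inherited from the particles, and these might suffice for global convergence.

\medskip
\noindent\textbf{Contributions.} We settle both questions for the time-discretised algorithm, for dissipative models with a Morse log marginal likelihood.

Theorem~\ref{thm:main} gives a necessary and sufficient condition for almost sure convergence to the global maximum. It has the form of Hajek's criterion for finite state spaces \cite{Hajek}, so it also decides the critical schedules. It allows several global maxima and wells of equal depth, as produced by label switching. The condition involves the marginal likelihood alone. Thus two latent representations of the same likelihood have exactly the same convergent schedules.

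Theorem~\ref{thm:noise} shows that this property singles out IPLA. With any other multiple of the parameter noise, larger or smaller, the latent representation can decide which maximum is selected, and slower cooling does not help.

\medskip
Section~\ref{sec:background} introduces the algorithm and outlines the argument. Section~\ref{sec:analysis} proves the criterion, and Section~\ref{sec:noise} treats other noise levels. Section~\ref{sec:related} compares the results with earlier work, and Section~\ref{sec:conclusions} concludes. The supporting proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\subsection{Notation}
We write $d=d_\theta$ for the dimension of the parameter and $d_x$ for that of the latent variable. Euclidean and operator norms are denoted by $\|\cdot\|$, and $L^p$ norms by $\|\cdot\|_p$. For measures, $\|\nu-\nu'\|_{\TV}=\sup_A|\nu(A)-\nu'(A)|$, and ``within $\epsilon$'' refers to this distance. Positive constants $c,C$ may change from line to line. They depend on the model, but not on the number of particles, the step size or the time. Constants in $O(\cdot)$ may also depend on the initial condition and the first few stages of the schedule. We write $a\asymp b$ for $ca\le b\le Ca$. Estimates involving $N$ are asserted for all sufficiently large $N$.

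\section{Background and main results}\label{sec:background}

\subsection{The marginal likelihood and the depth of a local maximum}
Fix the data $y$ and put
\[
U(\theta,x)=-\log p_\theta(x,y),\qquad k(\theta)=\int e^{-U(\theta,x)}\,dx,\qquad K=-\log k .
\]
Adding a constant to $U$, we assume $\min K=0$. Let $\cM$ be the set of local minimisers of $K$ and $\cG\subset\cM$ the set of global ones. Our assumptions will make $\cM$ finite. The \emph{depth} of $m\in\cM$ is
\[
D(m)=\inf_{\omega}\max_{s}K(\omega(s))-K(m),
\]
where $\omega$ ranges over continuous paths from $m$ to $\{K<K(m)\}$. Thus $D(m)=\infty$ for $m\in\cG$. If $\cM\ne\cG$, the \emph{critical depth} is
\[
D_\star=\max_{m\in\cM\setminus\cG}D(m).
\]
Let $\cC(m)$ be the connected component of $\{K<K(m)+D(m)\}$ containing $m$. Then $K\ge K(m)$ on $\cC(m)$. We denote the bottom of this well by
\[
\cS(m)=\{m'\in\cC(m):K(m')=K(m)\}\subset\cM .
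\]
All points of $\cS(m)$ have the same depth. Typically $\cS(m)=\{m\}$.

\subsection{The particle system and its annealed version}
For $\tau\ge0$ and a step size $\gamma$, consider the recursion
\begin{equation}\label{eq:step}
\begin{aligned}
\theta_{n+1}&=\theta_n-\frac{\gamma}{N}\sum_{j=1}^N\nabla_\theta U(\theta_n,X^j_n)+\sqrt{\frac{2\tau\gamma}{N}}\,\xi^0_{n+1},\\
X^i_{n+1}&=X^i_n-\gamma\nabla_xU(\theta_n,X^i_n)+\sqrt{2\gamma}\,\xi^i_{n+1},\qquad i=1,\dots,N,
\end{aligned}
\end{equation}
where the $\xi^i_n$ are independent standard Gaussian vectors. This is IPLA when $\tau=1$ and PGD when $\tau=0$. Algorithm~\ref{alg} adds the particles one at a time. We call its $N$th pass \emph{stage $N$}.

\begin{algorithm}[h]
\caption{Annealing by adding particles}\label{alg}
\begin{algorithmic}
\STATE \textbf{Require:} $\tau$, an initial point $(\theta,X^1)$, and a schedule $(T_N,\gamma_N)_{N\ge1}$ with $T_N/\gamma_N\in\mathbb N$
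\FOR{$N=1,2,\dots$}
\STATE If $N\ge2$, add a particle $X^N\sim\mathcal N(0,I)$, independently of the past
\STATE Perform $T_N/\gamma_N$ steps of \eqref{eq:step} with $\gamma=\gamma_N$
\STATE Record the current parameter as $\vartheta_N$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We consider only \emph{admissible} schedules, meaning that
\[
T_N\ge N^4\quad\text{and}\quad\gamma_N\le N^{-8}\qquad\text{for all large }N.
\]
The first condition is a burn-in. Adding $N^4$ to $T_N$ does not affect the convergence of any series $\sum_NT_Ne^{-ND}$ with $D>0$.

Following \cite{IPLA}, we use the rescaled state $z=(\theta,N^{-1/2}x_1,\dots,N^{-1/2}x_N)$ and put $U_N(z)=N^{-1}\sum_iU(\theta,x_i)$. For $\tau=1$, the rescaled iterates $Z_n$ form the Euler scheme of
\begin{equation}\label{eq:sde}
d\mathbf Z_t=-\nabla U_N(\mathbf Z_t)\,dt+\sqrt{2/N}\,d\mathbf B_t .
\end{equation}
Write $Q_\gamma$ for the kernel of one Euler step and $P_t$ for the semigroup of \eqref{eq:sde}. This semigroup is symmetric in $L^2(\pi^N)$, where $\pi^N\propto e^{-NU_N}$, and its Dirichlet form is
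\[
\cE(f)=\frac1N\int\|\nabla f\|^2\,d\pi^N .
\]
Under $\pi^N$ the parameter has law $\pi^N_\Theta\propto e^{-NK}$. Given $\theta$, the particles are independent with the posterior law $p_\theta(\cdot\mid y)$. All $L^p$ norms below refer to $\pi^N$.

\subsection{The proof strategy and the main result}
For $\tau=1$ and every admissible schedule, we prove that
\[
\Prob\Big(k(\vartheta_N)\to\max k\Big)=1
\quad\Longleftrightarrow\quad
\sum_N T_N\,e^{-ND_\star}=\infty .
\]
If $N(t)$ is the number of particles at time $t$, the series equals $\int_0^\infty e^{-D_\star N(t)}dt$.

The proof uses the fact that the inverse temperature is an integer. An error that is incurred once per stage, and is summable in $N$, does not affect almost sure tail behaviour. We show that three such errors are summable: the distance from local equilibrium at the end of a stage, the effect of a new particle, and the discretisation error over a whole stage. Up to these errors, the well occupied by $\vartheta_N$ is a Markov chain on $\cM$ with reversible transition matrices. Reversibility makes uphill moves summably rare, so the height of the well is eventually constant. Two estimates on $\cE$, which match up to a constant factor, then decide which wells can hold the chain forever.

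\section{Analysis}\label{sec:analysis}
Write $v=(\theta,x)$. The first assumption is weaker than a global bound on the Hessian.

\begin{assumption}\label{A1}
$U\in C^2$, and for some $L>0$ and all $v$,
\[
\|\nabla U(v)\|+\|\nabla^2_\theta U(v)\|\le L(1+\|v\|),\qquad\|\nabla_x\nabla U(v)\|\le L .
\]
\end{assumption}

The second replaces strong convexity by dissipativity.

\begin{assumption}\label{A2}
There are $\mu,b>0$ such that $\langle v,\nabla U(v)\rangle\ge\mu\|v\|^2-b$ for all $v$.
\end{assumption}

The third concerns only the marginal likelihood.

\begin{assumption}\label{A3}
$K\in C^3$, and $\nabla^2K$ is invertible at every critical point of $K$.
\end{assumption}

These assumptions are in force throughout this section, and $\tau=1$ unless stated otherwise.

\begin{remark}
By \ref{A1} and \ref{A2} we may differentiate under the integral and integrate by parts in $x$. This gives
\[
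\langle\theta,\nabla K(\theta)\rangle=\int\langle v,\nabla U(v)\rangle\,p_\theta(dx\mid y)-d_x\ge\mu\|\theta\|^2-b-d_x .
\]
Hence $K$ is coercive and has finitely many critical points.
\end{remark}

\begin{example}
Let $x\sim\mathcal N(\theta,1)$, let the observations $y_j$ be Cauchy with location $x$, and add a Gaussian penalty. Up to a constant,
\[
U(\theta,x)=\tfrac12(x-\theta)^2+\tfrac\lambda2(\theta-\theta_0)^2+\sum_j\log\big(1+(y_j-x)^2\big),\qquad\lambda>0 .
\]
Assumptions \ref{A1} and \ref{A2} hold, and \ref{A3} holds for almost every $\theta_0$ by Sard's theorem. Both $k$ and the posterior can be multimodal.
\end{example}

Let $B_m$, $m\in\cM$, be balls of a common radius centred at the minimisers. We take them so small that the doubled balls are disjoint, $K$ is strongly convex on each doubled ball, and $K\le K(m)+\frac12\min_{\cM}D$ on $B_m$. Define the weights and the \emph{local equilibria}
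\[
w_m=w_m^N=\pi^N(\theta\in B_m),\qquad\nu_m=\nu_m^N=\pi^N(\,\cdot\mid\theta\in B_m).
\]
By Laplace's method, $w_m\asymp e^{-NK(m)}$. We regard functions of $\theta$, such as $\one_{B_m}$, as functions of $z$.

\subsection{Moment bounds}

\begin{proposition}\label{prop:moments}
For each $\tau\ge0$ there is $\alpha>0$ such that, for all small $\gamma$ and $t=n\gamma$,
\begin{equation}\label{eq:moment}
\log\E_z\exp\big(\alpha N\|Z_n\|^2\big)\le\alpha Ne^{-\mu t/2}\|z\|^2+CN .
\end{equation}
The same bound holds for $\mathbf Z_t$. There is $R_0$ such that $\nu_m(\|z\|^2>R_0)\le e^{-N}$ and such that, under any admissible schedule, the Euler steps of stage $N$ start in $\{\|z\|^2\le R_0\}$ with probability $1-O(N^{-2})$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:moments}.
\end{proof}

\subsection{Functional inequalities for the invariant measure}
Although the dimension grows with $N$, the slow modes of the diffusion are governed by $K$. It is important that (b) and (c) below carry no power of $N$.

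\begin{proposition}\label{prop:forms}
The following hold for $f$ in the domain of $\cE$.
\begin{enumerate}
\item[(a)] $\big\|f-\sum_m\nu_m(f)\one_{B_m}\big\|_2^2\le C\cE(f)+Ce^{-cN}\|f\|_2^2$.
\item[(b)] If $m,m'\in\cM$ lie in one component of $\{K\le H\}$, then $|\nu_m(f)-\nu_{m'}(f)|^2\le C_He^{NH}\cE(f)$.
\item[(c)] For $m\notin\cG$ there is $\phi=\phi(\theta)$ with $\cE(\phi)\le Ce^{-N(K(m)+D(m))}$, such that $\phi=1$ on $B_{m'}$ for $m'\in\cS(m)$, and $\phi=0$ on $B_{m'}$ for all other $m'\in\cM$ with $K(m')\le K(m)$.
\item[(d)] Minus the generator has spectral gap at least $e^{-CN}$. Its spectral subspace for $[0,c_0)$ has dimension at most $|\cM|$, where $c_0>0$ does not depend on $N$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:forms}.
\end{proof}

\subsection{Convergence to local equilibrium}
Global equilibrium may take exponentially long to reach, but local equilibrium is reached in polynomial time.

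\begin{proposition}\label{prop:local}
If $t\le N^4$, then $\|\nu_mP_t-\nu_m\|_{\TV}\le Ce^{-cN}$. If $t\ge N^4$ and $\|z\|^2\le R_0$, then $P_t(z,\cdot)$ is within $CN^{-3/2}$ of a mixture of the $\nu_m$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\subsection{Discretisation error}
A stage may be exponentially long, so the discretisation error must not be allowed to accumulate.

\begin{proposition}\label{prop:euler}
If $\gamma\le N^{-8}$ and $\|z\|^2\le R_0$, then
\[
\sup_{n\ge0}\|Q_\gamma^n(z,\cdot)-P_{n\gamma}(z,\cdot)\|_{\TV}\le C\gamma^{1/2}N^{5/2}\log^5(1/\gamma)\le CN^{-4/3}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:euler}.
\end{proof}

\subsection{Reduction to a finite chain}
Put $Y_N=m$ if $\vartheta_N\in B_m$, and $Y_N=\dagger$ if $\vartheta_N$ lies in none of the balls. Define substochastic matrices on $\cM$ by
\[
A_N(m,m')=\nu_m^NP_{T_N}(\theta\in B_{m'}).
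\]
The \emph{reduced chain} uses $A_N$ for its step from time $N-1$ to time $N$. It is killed, that is, sent to $\dagger$ forever, with the remaining probability.

\begin{proposition}\label{prop:reduction}
Let the schedule be admissible.
\begin{enumerate}
\item[(a)] The law of the state at the end of stage $N$ is within $O(N^{-4/3})$ of a mixture of the $\nu_m^N$.
\item[(b)] The law of $(Y_N)_{N\ge N_0}$ is within $O(N_0^{-1/3})$ of the law of the reduced chain, started at time $N_0$ from a suitable distribution on $\cM$. That chain is killed with probability $O(N_0^{-1/3})$.
\item[(c)] If the algorithm is started at the end of stage $N_0$ from $\nu_m^{N_0}$, then (b) holds with the chain started at $m$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:reduction}.
\end{proof}

\subsection{Global convergence}

\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A3}. Run Algorithm~\ref{alg} with $\tau=1$, any admissible schedule and any initial point. Let $m\in\cM$.
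\begin{enumerate}
\item[(i)] Almost surely, $K(\vartheta_N)$ converges and $\dist(\vartheta_N,\cM)\le C\sqrt{(\log N)/N}$ for all large $N$.
\item[(ii)] If $\sum_NT_Ne^{-ND(m)}=\infty$, then almost surely $m$ is not a limit point of $(\vartheta_N)$.
\item[(iii)] If $\sum_NT_Ne^{-ND(m)}<\infty$, then $\dist(\vartheta_N,\cS(m))\to0$ with positive probability.
\end{enumerate}
In particular, if $k$ has a spurious local maximum, then $k(\vartheta_N)\to\max k$ almost surely if and only if $\sum_NT_Ne^{-ND_\star}=\infty$.
\end{theorem}

\begin{proof}
Call $m$ a \emph{trap} if the series in (iii) converges. Every global minimiser is a trap. By Proposition~\ref{prop:reduction}(b) with $N_0\to\infty$, a tail event is almost sure for $(Y_N)$ if it is almost sure for each reduced chain on the event that it is never killed.

\smallskip
\emph{Step 1: the height stabilises.} We have $\nu_m(\|\theta-m\|>C\sqrt{(\log N)/N})\le CN^{-2}$ for a suitable $C$. Proposition~\ref{prop:reduction}(a) and the Borel--Cantelli lemma give the distance bound in (i). Since $P_t$ is symmetric, $w_mA_N(m,m')=w_{m'}A_N(m',m)$. Therefore
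\begin{equation}\label{eq:uphill}
A_N(m,m')\le w_{m'}/w_m\le Ce^{-cN}\qquad\text{if }K(m')>K(m).
\end{equation}
So the reduced chain makes finitely many uphill moves. As $\cM$ is finite, its height is eventually constant. This proves (i).

\smallskip
\emph{Step 2: traps are left finitely often.} Let $m\notin\cG$ and take $\phi$ from Proposition~\ref{prop:forms}(c). Suppose that $m'\in\cS(m)$, $m''\notin\cS(m)$ and $K(m'')\le K(m)$. Then
\[
w_{m'}A_N(m',m'')\le\E_{\pi^N}\big[(\phi(\mathbf Z_{T_N})-\phi(\mathbf Z_0))^2\big]=2\langle\phi,\phi-P_{T_N}\phi\rangle\le2T_N\cE(\phi).
\]
Together with \eqref{eq:uphill}, this gives
\begin{equation}\label{eq:exit}
\sum_{m''\in\cM\setminus\cS(m)}A_N(m',m'')\le CT_Ne^{-ND(m)}+Ce^{-cN},\qquad m'\in\cS(m).
\end{equation}
For $m\in\cG$ we have $\cS(m)=\cG$, and \eqref{eq:exit} follows from \eqref{eq:uphill} alone.

If $m$ is a trap, the right side of \eqref{eq:exit} is summable. By Proposition~\ref{prop:reduction}(c), for large $N_0$ the algorithm started from $\nu_m^{N_0}$ has $Y_N\in\cS(m)$ for all $N\ge N_0$ with probability at least $1/2$. The actual state at the end of stage $N_0$ has an everywhere positive density, because its last update is a nondegenerate Gaussian step. The same event therefore has positive probability from any initial point. With (i), this proves (iii).

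\smallskip
\emph{Step 3: a contraction at fixed height.} Fix $h>0$. Let $S$ be the set of minimisers of height $h$ that are not traps, and suppose it is nonempty. Put $D_S=\max_SD$ and $s_N=T_Ne^{-ND_S}$, so that $\sum s_N=\infty$. Write $\one_S=\sum_{m\in S}\one_{B_m}$.

Let $u_0$ be a linear combination of the $\one_{B_m}$, $m\in S$, with $\|u_0\|_2=1$, and put $u_t=P_tu_0$. Then $\|u_t\|_2\le1$ and $\|u_t\|_1\le\|u_0\|_1\le Ce^{-Nh/2}$.

Each $m\in S$ lies in the same component of $\{K\le h+D_S\}$ as some minimiser $m'$ with $K(m')<h$. Indeed, this is true at every slightly higher level by the definition of depth, and those sublevel sets retract onto $\{K\le h+D_S\}$ \cite{Milnor}. For this $m'$,
\[
w_m\,\nu_{m'}(u_t)^2\le w_m\|u_t\|_1^2/w_{m'}^2\le Ce^{-cN}.
\]
Parts (a) and (b) of Proposition~\ref{prop:forms} now give
\[
\|\one_Su_t\|_2^2\le Ce^{ND_S}\cE(u_t)+\epsilon_N^2,\qquad\epsilon_N=Ce^{-cN}.
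\]
The function $q(t)=\langle u_0,u_t\rangle$ is nonnegative and nonincreasing, with $q'(t)=-\cE(u_{t/2})$. Also $q(t)\le q(t/2)\le\|\one_Su_{t/2}\|_2$. Hence $q'\le-ce^{-ND_S}(q^2-\epsilon_N^2)$. Integrating this inequality for $(q-\epsilon_N)_+$ yields
\begin{equation}\label{eq:contraction}
q(T_N)\le\epsilon_N+\frac1{1+cs_N}.
\end{equation}

Identify a row vector $p$ on $S$ with the function $\sum_{m\in S}p(m)\one_{B_m}/w_m$. The restriction of $A_N$ to $S$ is then the orthogonal compression of $P_{T_N}$ to the span of these indicators. This operator is symmetric and nonnegative, so its norm is at most the right side of \eqref{eq:contraction}. Fix $m_1\in S$. The same bound holds in the proportional norm
\[
|p|_N^2=\sum_{m\in S}p(m)^2\,w^N_{m_1}/w^N_m .
\]

\smallskip
\emph{Step 4: combining the stages.} Near $m$ we have $K-K(m)=\frac12\langle\theta-m,\nabla K\rangle+O(\|\theta-m\|^3)$. An integration by parts therefore gives
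\[
\frac{\partial}{\partial\beta}\log\int_{B_m}e^{-\beta K}d\theta=-K(m)-\frac{d}{2\beta}+O(\beta^{-3/2}).
\]
The first two terms are the same for all $m\in S$. Consequently $|p|_N\le(1+CN^{-3/2})|p|_{N-1}$, and the norms $|\cdot|_N$ are uniformly equivalent to the $\ell^1$ norm. The probability that the reduced chain stays in $S$ from time $N_1$ to time $N_2$ is thus at most
\[
C\prod_{N=N_1+1}^{N_2}(1+CN^{-3/2})\Big(\epsilon_N+\frac1{1+cs_N}\Big)
\le C\exp\Big(-\sum_{N=N_1+1}^{N_2}\frac{cs_N}{1+cs_N}\Big).
\]
This tends to zero as $N_2\to\infty$.

By Step 1, a chain that is never killed eventually keeps one height. By \eqref{eq:exit}, it leaves the set $\cS(m)$ of each trap finitely often. We have just shown that it cannot remain forever among the other minimisers of that height. So it eventually visits only traps, which proves (ii). The last assertion follows from (ii) for all $m\notin\cG$, and from (iii) for a minimiser of depth $D_\star$.
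\end{proof}

\subsection{Schedules and cost}
Theorem~\ref{thm:main} gives the following classification, in which $a>0$.
\begin{center}
\begin{tabular}{|c||c|}
\hline
Length of stage $N$ & Spurious maxima that are traps\\
\hline\hline
$T_N\asymp N^4$ & all\\
\hline
$T_N\asymp e^{aN}$ & exactly those with $D(m)>a$\\
\hline
$T_N\asymp N^{-p}e^{ND_\star}$, $p>1$ & exactly those with $D(m)=D_\star$\\
\hline
$T_N\asymp N^{-p}e^{ND_\star}$, $p\le1$ & none\\
\hline
\end{tabular}
\end{center}
Thus $N(t)=\lfloor D_\star^{-1}\log t\rfloor$ is sufficient, with step sizes of order $(\log t)^{-8}$, and no larger multiple of $\log t$ is. If a small probability of failure is acceptable, the long stages can be stopped after finitely many.

\begin{corollary}\label{cor:cost}
For every $\delta>0$ and every initial point there are $N_0$ and a schedule with $T_N=N^4$ and $\gamma_N=N^{-8}$ for $N>N_0$, such that with probability at least $1-\delta$,
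\[
\dist(\vartheta_N,\cG)\le C\sqrt{(\log N)/N}\qquad\text{for all }N\ge N_0 .
\]
\end{corollary}
\begin{proof}
Follow a globally convergent schedule up to stage $N_0$, so that $\Prob(Y_{N_0}\in\cG)\to1$ as $N_0\to\infty$. Proposition~\ref{prop:reduction} and the estimates in Step 1 do not depend on the later admissible values of $T_N$. They bound the probability of any later failure by $O(N_0^{-1/3})$.
\end{proof}
After an initial cost that depends on $\delta$, accuracy $\varepsilon$ therefore requires a number of gradient evaluations that is polynomial in $1/\varepsilon$, with a degree independent of the model.

\section{Other noise levels}\label{sec:noise}
Changing $\tau$ does not alter the mean-field limit of \eqref{eq:step}, since the parameter noise vanishes as $N\to\infty$. We now show that it does alter the outcome of annealing.

We start from a likelihood and then choose its latent representation.

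\begin{assumption}\label{A4}
The function $K:\R^d\to\R$ satisfies \ref{A3} and has at least two local minimisers. Moreover $\|\nabla K\|+\|\nabla^2K\|\le L(1+\|\theta\|)$ and $\langle\theta,\nabla K\rangle\ge\mu\|\theta\|^2-b$.
\end{assumption}

For $m\in\cM$, let $D^\circ(m)>0$ be the largest number such that the component $\cC^\circ$ of $\{K<K(m)+D^\circ(m)\}$ containing $m$ contains no other critical point. Define the cost of returning to $m$ by
\[
R(m)=\max_{p:\,\nabla K(p)=0}\ \inf_{\varphi}\ \frac14\int\|\dot\varphi+\nabla K(\varphi)\|^2\,dt<\infty,
\]
where $\varphi$ ranges over $C^1$ paths from $p$ to $m$ of any finite duration.

\begin{theorem}\label{thm:noise}
Assume \ref{A4}. Let $\tau\ge0$, $\tau\ne1$, and let $m\in\cM$ satisfy
\begin{equation}\label{eq:steer}
D^\circ(m)>\min(\tau,1/\tau)\,R(m).
\end{equation}
Then there is a potential $U$ satisfying \ref{A1}--\ref{A3}, with marginal likelihood $e^{-K}$ and Gaussian posteriors, for which Algorithm~\ref{alg} with noise level $\tau$ behaves as follows.
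\begin{enumerate}
\item[(i)] For every admissible schedule and every initial point, $\Prob(\vartheta_N\to m)>0$.
\item[(ii)] There is $V_1<\infty$ such that this probability is one whenever, in addition, $T_N\ge e^{V_1N}$ for infinitely many $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

For $\tau=0$, condition \eqref{eq:steer} always holds. So PGD can be made to converge almost surely to any prescribed local maximiser of $k$, however poor its likelihood.

For general $\tau$, take a double well on $\R$ with minimum values $0$ and $K(m)>0$, and with barrier at height $H$. Then $D^\circ(m)=H-K(m)$. Also $R(m)\le H$, as one sees by ascending along the reversed gradient flow and descending along the gradient flow. Thus \eqref{eq:steer} holds when $K(m)/H<1-\min(\tau,1/\tau)$, which can be arranged for each $\tau\neq1$. Combining the two theorems gives the following characterisation.

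\begin{corollary}
Fix $\tau\ge0$. Every model satisfying \ref{A1}--\ref{A3} admits an admissible schedule with $k(\vartheta_N)\to\max k$ almost surely if and only if $\tau=1$.
\end{corollary}

\begin{remark}
The mechanism is as follows. Suppose that in some region the posterior is a narrow Gaussian with mean $s\theta$. The parameter and the mean of the particles then move together and share their noise. The effective temperature is $\Theta(s)/N$, where $\Theta(s)=(\tau+s^2)/(1+s^2)$. This is independent of $s$ exactly when $\tau=1$. For any other $\tau$, a change of latent variables can cool one well and heat the others.
\end{remark}

\section{Relation to simulated annealing and replica methods}\label{sec:related}
Replicating the latent variable in order to sample from $k^N$ goes back to \cite{DGR,GY}; see also \cite{JDD}. Gaetan and Yao \cite{GY} prove convergence of a Metropolis version under a sufficient condition on the growth of $N$. We know of no earlier necessary and sufficient condition for a Langevin method of this kind.

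The series in Theorem~\ref{thm:main} and the notion of depth are due to Hajek \cite{Hajek}, who treats convergence in probability on finite spaces. For Langevin annealing in a fixed dimension, with access to the gradient of the objective, \cite{HKS,Miclo,FT} identify the critical constant in a logarithmic schedule. Discrete-time versions are studied in \cite{GM,TZ}. The result of \cite{TZ} assumes a unique global minimum, a unique deepest well and a schedule strictly slower than critical. Its step sizes are $o(1/t)$, which is exponentially small in the inverse temperature. Taking $U=K(\theta)+\|x\|^2/2$ in Theorem~\ref{thm:main} gives classical Langevin annealing at integer inverse temperatures, without these restrictions.

Several of our tools are adaptations of known ones. Averaging out the particles in Proposition~\ref{prop:forms} is the two-scale method, as in \cite{Lelievre}. Parts (b) and (c) of that proposition follow the transport and capacity arguments of \cite{MS,BEGK}. For finite chains, stationary and hitting probabilities are known to be stable under small relative changes of the transition probabilities \cite{OC,TVW,BLR}. This principle is behind Proposition~\ref{prop:euler}. Finally, the reordering of wells by a nonuniform temperature is Landauer's blowtorch effect \cite{Landauer}, and our proof of Theorem~\ref{thm:noise} uses the Lyapunov and control arguments of Freidlin--Wentzell theory \cite{FW}.

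\section{Conclusions}\label{sec:conclusions}
Adding particles turns IPLA into a global optimiser, and one series, determined by the marginal likelihood, decides whether a schedule succeeds. Every other constant multiple of the parameter noise loses this guarantee.

The results are asymptotic in $N$. Their constants depend on the model, in particular on the Poincar\'e constants of the posteriors, and may be very large. We have not optimised the exponents $4$ and $8$ in the definition of admissibility. Degenerate critical points are not covered, and we do not know whether condition \eqref{eq:steer} is necessary.

\appendix
\section{Proofs of Section~\ref{sec:analysis}}\label{app:A}
The rescaling gives $\|z\|^2=N^{-1}\sum_i\|(\theta,x_i)\|^2$. Averaging \ref{A1} and \ref{A2} over the particles therefore gives, uniformly in $N$,
\begin{equation}\label{eq:UN}
\begin{gathered}
\|\nabla U_N(z)\|+\|\nabla^2U_N(z)\|\le C(1+\|z\|),\qquad\langle z,\nabla U_N(z)\rangle\ge\mu\|z\|^2-b,\\
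\tfrac\mu4\|z\|^2-C\le U_N(z)\le C(1+\|z\|^2).
\end{gathered}
\end{equation}
The dimension of $z$ is at most $CN$.

\subsection{Proof of Proposition~\ref{prop:moments}}\label{app:moments}
For small $\gamma$, \eqref{eq:UN} gives $\|z-\gamma\nabla U_N(z)\|^2\le(1-\mu\gamma)\|z\|^2+C\gamma$. Put $\alpha=\mu/(8\max(1,\tau))$ and $W(z)=e^{\alpha N\|z\|^2}$. We apply to each coordinate the identity
\[
\E e^{a(u+\sigma\xi)^2}=(1-2a\sigma^2)^{-1/2}e^{au^2/(1-2a\sigma^2)},
\]
with $a=\alpha N$ and $2a\sigma^2\le\mu\gamma/2$. This yields $\E_zW(Z_1)\le e^{C\gamma N}W(z)^{1-\mu\gamma/2}$. Jensen's inequality and induction give \eqref{eq:moment}. Letting $\gamma\to0$ and then $t\to\infty$, Fatou's lemma gives the bound for $\mathbf Z_t$ and the bound $\pi^N(W)\le e^{CN}$. Since $w_m\ge e^{-CN}$, the claim about $\nu_m$ follows.

By Jensen's inequality again, $\E_z\|Z_n\|^2\le e^{-\mu t/2}\|z\|^2+C$. Adding a particle $\xi$ increases $\|z\|^2$ by at most $\|\xi\|^2/N$. So the second moments at the starts of the stages are bounded. Hence stage $N-1$ starts with $\|z\|^2\le N^2$ with probability $1-O(N^{-2})$. In that case \eqref{eq:moment} shows that it ends with $\|z\|^2\le R_0-1$ except with probability $e^{-N}$, for a large fixed $R_0$. Finally, $\Prob(\|\xi\|^2>N)\le Ce^{-cN}$. \qed

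\subsection{Proof of Proposition~\ref{prop:forms}}\label{app:forms}
It suffices to consider smooth $f$ with compact support. Write $\rho=\pi^N_\Theta$ and $\bar f(\theta)=\E_{\pi^N}[f\mid\theta]$, so that $\nu_m(f)=\rho(\bar f\mid B_m)$. The density of $\rho$ is of order $N^{d/2}e^{-NK}$.

\smallskip
\emph{Averaging out the particles.} Let $\Omega\subset\R^d$ be a fixed ball. For $\theta\in\Omega$ and large $\|x\|$, \ref{A1} and \ref{A2} give $\langle x,\nabla_xU\rangle\ge\|x\|$. This drift condition implies a Poincar\'e inequality whose constant depends only on the dimension, the radius beyond which the condition holds, and local bounds on the potential \cite{BBCG}. So the posteriors satisfy a Poincar\'e inequality uniformly on $\Omega$. By tensorisation and rescaling,
\[
\Var(f\mid\theta)\le CN^{-1}\E\big[\|\nabla f\|^2\mid\theta\big].
\]
Moreover
\[
\nabla\bar f=\E[\nabla_\theta f\mid\theta]-\operatorname{Cov}\Big(f,\sum_i\nabla_\theta U(\theta,x_i)\Bigm|\theta\Big),
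\]
and the sum has conditional variance at most $CN$. By Cauchy--Schwarz,
\begin{equation}\label{eq:twoscale}
\int_{\{\theta\in\Omega\}}(f-\bar f)^2d\pi^N+\frac1N\int_\Omega\|\nabla\bar f\|^2d\rho\le C_\Omega\,\cE(f).
\end{equation}
Since $NK$ is $cN$-strongly convex on the convex set $B_m$, the Brascamp--Lieb inequality gives
\begin{equation}\label{eq:ball}
\int_{B_m}(\bar f-\nu_m(f))^2d\rho\le\frac CN\int_{B_m}\|\nabla\bar f\|^2d\rho\le C\cE(f).
\end{equation}

\smallskip
\emph{Proof of (a).} For a measure proportional to $e^{-NF}$ and a $C^1$ vector field $\mathsf A$, integrate the inequality $N^{-1}\|\nabla g\|^2\ge\langle\mathsf A,\nabla g^2\rangle-N\|\mathsf A\|^2g^2$ by parts. This gives
\begin{equation}\label{eq:field}
\int\big(N\langle\mathsf A,\nabla F\rangle-N\|\mathsf A\|^2-\Div\mathsf A\big)g^2\le\frac1N\int_{\operatorname{supp}\mathsf A}\|\nabla g\|^2 .
\end{equation}
First take $F=U_N$, $g=f$ and $\mathsf A=\mu z/(2N)$. The weight on the left is at least $\mu^2\|z\|^2/4-C$. So, for a fixed large $r$,
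\begin{equation}\label{eq:tail}
\|f\|_2^2\le\cE(f)+C\int_{\{\|\theta\|\le r\}}f^2d\pi^N .
\end{equation}
We take $r$ so large that the ball of radius $r-1$ contains every $B_m$ and every critical point of $K$.

Next take $F=K$, $g=\bar f$ and $\mathsf A=\zeta^2J\nabla K$. Here $0\le\zeta\le1$ is a smooth cutoff, equal to one on $\{\|\theta\|\le r\}$ and supported in $\Omega=\{\|\theta\|\le r+1\}$. The smooth symmetric matrix field $J$ satisfies $cI\le J\le I/2$, and $\operatorname{tr}(J(p)\nabla^2K(p))<0$ at each critical point $p\notin\cM$. This is possible because $\nabla^2K(p)$ has a negative eigenvalue. The weight in \eqref{eq:field} is at least $cN\zeta^2\|\nabla K\|^2-\Div\mathsf A$. It is therefore
\begin{itemize}
\item at least $-C$ on the balls $B_m$;
\item at least $c$ on the rest of $\{\|\theta\|\le r\}$, where the divergence term is used near the critical points;
\item at least $cN\zeta^2-C\zeta\ge-C/N$ on the rest of $\Omega$.
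\end{itemize}
With \eqref{eq:twoscale}, this gives
\[
\int_{\{\|\theta\|\le r\}}\bar f^2d\rho\le C\cE(f)+C\sum_m\int_{B_m}\bar f^2d\rho+\frac CN\|f\|_2^2 .
\]
Combining this with \eqref{eq:twoscale}, \eqref{eq:ball} and \eqref{eq:tail}, and absorbing the last term, we obtain
\begin{equation}\label{eq:structure}
\|f\|_2^2\le C\cE(f)+C\sum_mw_m\nu_m(f)^2 .
\end{equation}
Let $\chi_m(\theta)$ be a smooth cutoff that equals one on $B_m$ and is supported in the doubled ball. Then
\begin{equation}\label{eq:chi}
\cE(\chi_m)+\|\chi_m-\one_{B_m}\|_2^2\le Ce^{-cN}w_m .
\end{equation}
Apply \eqref{eq:structure} to $f-\sum_m\nu_m(f)\chi_m$, whose local means all vanish. Since $w_m\nu_m(f)^2\le\|f\|_2^2$, this proves (a).

\smallskip
\emph{Proof of (b).} Let $m\ne m'$. Away from critical points on the level $H$, the set $\{K\le H\}$ is a manifold with boundary whose interior is $\{K<H\}$. By the Morse lemma, each local component of $\{K<H\}$ adjacent to such a critical point contains a segment leaving it in a direction of negative curvature. So $m$ and $m'$ can be joined by a unit-speed polygonal path $\omega$ with the following property. We have $K(\omega(s))<H$ except at finitely many times $s_j$, where $\omega(s_j)$ is critical, and $K(\omega(s))\le H-c|s-s_j|^2$ near $s_j$.

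Let $O_s$ be the ball of radius $N^{-1/2}$ around $\omega(s)$. Near $s_j$ we have $\|\nabla K(\omega(s))\|\le C|s-s_j|$, so Taylor's formula gives $NK\le NH-cN|s-s_j|^2+C$ on $O_s$. Hence
\[
\int\!\!\int_{O_s}\rho^{-1}\,d\theta\,ds\le CN^{-d-1/2}e^{NH}.
\]
Each $\theta$ belongs to $O_s$ for a set of times of length at most $CN^{-1/2}$. By \eqref{eq:twoscale},
\[
\int\!\!\int_{O_s}\|\nabla\bar f\|^2\rho\,d\theta\,ds\le CN^{1/2}\cE(f).
\]
Let $a(s)$ be the Lebesgue average of $\bar f$ on $O_s$. Then $|a'(s)|\le CN^{d/2}\int_{O_s}\|\nabla\bar f\|\,d\theta$. By Cauchy--Schwarz and the last two displays, the squared difference of $a$ between the endpoints is at most $Ce^{NH}\cE(f)$.

The uniform law on $O_0$ has bounded density with respect to $\rho(\cdot\mid B_m)$. So \eqref{eq:ball} gives $|a(0)-\nu_m(f)|^2\le C\cE(f)/w_m\le Ce^{NH}\cE(f)$. The same holds at $m'$, and (b) follows.

\smallskip
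\emph{Proof of (c).} Put $H=K(m)+D(m)$. Near each critical point of index one on the level $H$, choose Morse coordinates with $K=H-u_1^2+\|u'\|^2$. Take a small $\kappa>0$ and remove the discs $\{u_1=0\}$ from $\{K<H+\kappa\}$. Only critical points of index one can join components of a sublevel set \cite{Milnor}. Distinct components of $\{K<H\}$ therefore lie in distinct components of the remaining set.

Start from the indicator of the component containing $\cC(m)$. Across each disc where it jumps, interpolate linearly in $u_1$ on $\{|u_1|\le N^{-1/2}\}$. Then multiply by a fixed smooth function of $K$ that is one for $K\le H+\kappa/3$ and zero for $K\ge H+2\kappa/3$. The resulting $\phi$ has the required values, since the balls in question lie in $\{K\le H-c\}$. Finally,
\[
\cE(\phi)\le CN^{d/2}\int_{\{|u_1|\le N^{-1/2}\}}e^{-N(H-u_1^2+\|u'\|^2)}du+CN^{d/2}e^{-N(H+\kappa/3)}\le Ce^{-NH}.
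\]

\smallskip
\emph{Proof of (d).} Fix $m_1\in\cM$ and apply \eqref{eq:structure} to $f-\nu_{m_1}(f)$. With (b) for a large $H$, this gives $\Var(f)\le e^{CN}\cE(f)$. Any space of dimension greater than $|\cM|$ contains a nonzero function whose local means all vanish. By \eqref{eq:structure}, such a function has $\cE(f)\ge c_0\|f\|_2^2$. This proves the second claim. \qed

\subsection{Proof of Proposition~\ref{prop:local}}\label{app:local}
Let $p_t^z$ be the density of $P_t(z,\cdot)$ with respect to $\pi^N$.

\begin{lemma}\label{lem:heat}
$\|p_1^z\|_2\le\exp(CN(1+\|z\|^2))$.
\end{lemma}
\begin{proof}
By the formulas of Girsanov and It\^o, the law of \eqref{eq:sde} on $[0,1]$ has the density
\[
\exp\Big(\tfrac N2\big(U_N(z)-U_N(\mathbf Z_1)\big)+\int_0^1\big(\tfrac12\Delta U_N-\tfrac N4\|\nabla U_N\|^2\big)(\mathbf Z_s)\,ds\Big)
\]
with respect to the law of $z+\sqrt{2/N}\,\mathbf B$. By \eqref{eq:UN}, $\Delta U_N\le CN(1+\|z\|)$ and $\|\nabla U_N\|^2\ge\mu^2\|z\|^2-2\mu b$. So the integrand is at most $CN$. Let $g$ be the density of $\mathcal N(0,2I/N)$. It follows that
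\[
\|p_1^z\|_2^2\le e^{CN+NU_N(z)}\,(\sup g)\int e^{-NU_N}.
\]
The quadratic lower bound in \eqref{eq:UN} gives $(\sup g)\int e^{-NU_N}\le e^{CN}$, since the powers of $N$ in the two Gaussian normalisations cancel.
\end{proof}

The spectral theorem gives $\|P_t\chi_m-\chi_m\|_2^2\le t\cE(\chi_m)$. Hence, by \eqref{eq:chi},
\[
\|\nu_mP_t-\nu_m\|_{\TV}=\frac1{w_m}\int_{\{\theta\in B_m\}}(1-P_t\one_{B_m})\,d\pi^N\le\frac{\|P_t\one_{B_m}-\one_{B_m}\|_2}{\sqrt{w_m}}\le C(1+\sqrt t)e^{-cN}.
\]
This proves the first assertion.

For the second, Jensen's inequality and Lemma~\ref{lem:heat} bound the relative entropy of $p_1^z$ by $CN$. Entropy dissipation \cite[Chapter~5]{BGL} gives $4\int_1^\infty\cE(\sqrt{p_s^z})\,ds\le CN$. So there is $s\in[t-N^4+1,t]$ such that $f=\sqrt{p_s^z}$ has $\cE(f)\le CN^{-3}$.

Put $g=\sum_m\nu_m(f)\one_{B_m}$. Since $\|f\|_2=1$, Proposition~\ref{prop:forms}(a) gives $\|f-g\|_2\le CN^{-3/2}$. Hence $\|f^2-g^2\|_1\le CN^{-3/2}$. After normalisation, $g^2\pi^N$ is a mixture of the $\nu_m$. By the first assertion, the remaining time $t-s\le N^4$ changes this mixture by at most $Ce^{-cN}$. \qed

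\subsection{Proof of Proposition~\ref{prop:euler}}\label{app:euler}
We first show how a relative error in one transition propagates when the rows of the kernel are dominated by a single finite measure.

\begin{lemma}\label{lem:perturb}
Let $P,Q$ be Markov kernels and $\mathbb B$ a measurable set. Let $\Gamma\ge1$, $n\ge1$, and let $\Lambda$ be a measure carried by $\mathbb B$ with mass at most $\Gamma$. Suppose that for all $z\in\mathbb B$:
\begin{enumerate}
\item[(H1)] $|Qf(z)-Pf(z)|\le\varepsilon\,Q|f|(z)+\delta$ whenever $|f|\le1$;
\item[(H2)] $Qf(z)\le\Lambda(f)+\delta$ whenever $0\le f\le1$;
\item[(H3)] $\sum_{j<n}|P^{j+1}f(z)-P^jf(z)|\le\Gamma$ whenever $0\le f\le1$.
\end{enumerate}
Then, for $z\in\mathbb B$ and an absolute constant $C$,
\[
\|Q^n(z,\cdot)-P^n(z,\cdot)\|_{\TV}\le C\big(\Gamma^2\varepsilon\log(1+n)+n^2\delta\big).
\]
\end{lemma}
\begin{proof}
Put $\lambda=\log(1+n)$. We may assume $8\varepsilon\Gamma\lambda\le1$. Fix $0\le f\le1$ and define
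\[
g_j=P^{n-j}f,\qquad a_j=Qg_{j+1},\qquad\sigma_j(z)=\int|g_{j+1}(z')-a_j(z)|\,Q(z,dz').
\]
Let $(Z_j)$ be the $Q$-chain started in $\mathbb B$. By (H2), $\Prob(Z_j\notin\mathbb B)\le j\delta$. Put
\[
\mathcal D=\sum_{j<n}\E|a_j-g_j|(Z_j),\qquad\mathcal V=\sum_{j<n}\E\sigma_j(Z_j).
\]
Telescoping gives $|Q^nf-P^nf|(Z_0)\le\mathcal D$. Applying (H1) to $g_{j+1}-a_j(z)$ gives $|a_j-g_j|\le\varepsilon\sigma_j+\delta$ on $\mathbb B$. Hence
\begin{equation}\label{eq:DV}
\mathcal D\le\varepsilon\mathcal V+n^2\delta .
\end{equation}

To bound $\mathcal V$, let $\psi(0)=\psi'(0)=0$ and $\psi''(u)=(|u|+1/n)^{-1}$. On $[-1,1]$ we have $0\le\psi\le\lambda$ and $|\psi'|\le\lambda$. The functions
\[
\Psi_j(u)=\int\psi(u-g_j(z'))\,\Lambda(dz'),\qquad u\in[0,1],
\]
are convex and $\Gamma\lambda$-Lipschitz, with values in $[0,\Gamma\lambda]$. By (H3), $\sum_{j<n}\sup|\Psi_{j+1}-\Psi_j|\le\Gamma^2\lambda$.

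Fix $z\in\mathbb B$. Let $G,G'$ be independent with the law of $g_{j+1}$ under $Q(z,\cdot)$, and write $a=a_j(z)=\E G$ and $\sigma=\sigma_j(z)$. The function $I(u)=\E\psi(G-u)-\psi(a-u)$ takes values in $[0,\lambda]$ on $[0,1]$. So (H2) gives
\[
\E\Psi_{j+1}(G)-\Psi_{j+1}(a)=\int I(g_{j+1})\,d\Lambda\ge\E I(G')-\lambda\delta .
\]
By Taylor's formula and then Cauchy--Schwarz,
\[
\E I(G')\ge\E\frac{(G-a)^2}{2(|G-a|+|G'-a|+1/n)}\ge\frac{\sigma^2}{2(2\sigma+1/n)}\ge\frac\sigma4-\frac1{8n}.
\]
For $z\notin\mathbb B$ we use only $\E\Psi_{j+1}(G)\ge\Psi_{j+1}(a)$ and $\sigma\le1$. In both cases,
\[
\Psi_{j+1}(a_j)\ge\Psi_j(g_j)-\Gamma\lambda|a_j-g_j|-\sup|\Psi_{j+1}-\Psi_j| .
\]
Evaluate these inequalities at $Z_j$, take expectations and sum over $j$. The terms $\E\Psi_j(g_j(Z_j))$ telescope, leaving
\[
\mathcal V/4\le2\Gamma^2\lambda+\Gamma\lambda\mathcal D+\tfrac18+2n^2\delta .
\]
Substituting this in \eqref{eq:DV} and using $4\varepsilon\Gamma\lambda\le1/2$ proves the lemma.
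\end{proof}

To apply the lemma, put $\ell=\log^2(1/\gamma)\ge64\log^2N$ and $\mathbb B=\{\|z\|^2\le\ell\}$. Let $t_*$ be the least multiple of $\gamma$ exceeding $N\ell^2$, and take $P=P_{t_*}$ and $Q=Q_\gamma^{t_*/\gamma}$. Call a quantity \emph{negligible} if it is at most $e^{-cN\ell}$. It remains negligible after multiplication by $e^{CN}$ or by $t_*/\gamma$. Let $z\in\mathbb B$.

\smallskip
\emph{Verification of (H1).} Let $\mathbf P$ and $\mathbf Q$ be the path laws on $[0,t]$, for a grid time $t\le t_*$, of the diffusion and of the Brownian interpolation of the Euler scheme. Write $[s]$ for the last grid point before $s$. By Girsanov's theorem, under either law $\log(d\mathbf P/d\mathbf Q)$ has the form $M\pm\langle M\rangle/2$, where $M$ is a continuous martingale with
\[
\langle M\rangle=\frac N2\int_0^t\|\nabla U_N(Z_s)-\nabla U_N(Z_{[s]})\|^2ds .
\]
Use \eqref{eq:moment}, Doob's inequality for $\exp(\|\mathbf B_s\|^2/(4\gamma))$ on $[0,\gamma]$, and a union bound over the steps. Outside an event of negligible probability, all grid values satisfy $\|Z\|^2\le2\ell$, and all Brownian increments within a step have squared norm at most $\gamma N\ell$. Linear growth of the drift then gives $\|Z_s-Z_{[s]}\|^2\le C\gamma\ell$. By \eqref{eq:UN}, $\langle M\rangle\le v:=C\gamma N^2\ell^4$.

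The exponential martingale inequality gives $\Prob(|M|>\sqrt{vN\ell},\ \langle M\rangle\le v)\le2e^{-N\ell/2}$. Thus
\[
|d\mathbf P/d\mathbf Q-1|\le\varepsilon:=C\gamma^{1/2}N^{3/2}\ell^{5/2}
\]
outside an event that is negligible under both laws. Note that $\varepsilon\to0$ as $N\to\infty$. This proves (H1) with a negligible $\delta$, and also its analogue for shorter times $t$.

\smallskip
\emph{Verification of (H2).} Let $\mathcal H$ be the spectral subspace in Proposition~\ref{prop:forms}(d). By Lemma~\ref{lem:heat}, for $t\ge t_*$ the density $p_t^z$ differs from its projection on $\mathcal H$ by at most $e^{CN\ell-c_0(t_*-1)}$ in $L^2$. This is negligible. In particular the projection has $L^1$ norm at most $2$.

Choose an Auerbach basis $(e_i)$ of $(\mathcal H,\|\cdot\|_1)$, that is, a basis of unit vectors whose coordinate functionals have norm one. The projection is then bounded pointwise by $2\sum_i|e_i|$. By (H1), $Qf\le2Pf+2\delta$ for $0\le f\le1$. By \eqref{eq:moment}, $Q(z,\mathbb B^c)$ is negligible. So (H2) holds with $\Lambda=4\one_{\mathbb B}\sum_i|e_i|\,\pi^N$, which has mass at most $4|\cM|$.

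\smallskip
\emph{Verification of (H3).} Let $n\le n_*:=\lceil e^{C_*N}\rceil$, with $C_*$ fixed below. For $j\ge1$, the same spectral decomposition shows that $P^jf(z)$ differs negligibly from a real sum $\sum_ic_ie^{-\lambda_ijt_*}$ with at most $|\cM|$ terms. As a function of a real variable $j$, the derivative of this sum vanishes identically or has fewer than $|\cM|$ zeros. At the positive integers the sum takes values in $[-1,2]$. Its total variation along the positive integers is therefore at most $C|\cM|$. Since $n_*\delta$ is negligible, (H3) holds with $\Gamma=C|\cM|$.

\smallskip
\emph{Conclusion.} Lemma~\ref{lem:perturb} gives
\begin{equation}\label{eq:finite}
\|Q^n(z,\cdot)-P^n(z,\cdot)\|_{\TV}\le CN\varepsilon,\qquad z\in\mathbb B,\quad n\le n_* .
\end{equation}
Now let $\|z\|^2\le R_0$. By \eqref{eq:moment}, at any given time both processes lie in $\mathbb B$ except with negligible probability. A grid time $t\le n_*t_*$ consists of an initial piece shorter than $t_*$, covered by (H1), followed by full windows, covered by \eqref{eq:finite}.

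For larger times, choose $C_*$ using the gap in Proposition~\ref{prop:forms}(d) and Lemma~\ref{lem:heat}, so that $P^{n_*}(z',\cdot)$ is negligibly far from $\pi^N$ for all $z'\in\mathbb B$. Condition on the state at time $t-n_*t_*$ and use \eqref{eq:finite}. Both laws at time $t$ are then within $CN\varepsilon$ of $\pi^N$. Since $N\varepsilon=C\gamma^{1/2}N^{5/2}\log^5(1/\gamma)$, the proof is complete. \qed

\subsection{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}
Part (a) follows from Propositions~\ref{prop:moments}, \ref{prop:local} and~\ref{prop:euler}.

Let $\mathsf S_N$ be the kernel of stage $N$, including the addition of the new particle. We claim that
\begin{equation}\label{eq:stage}
\Big\|\nu_m^{N-1}\mathsf S_N-\sum_{m'}A_N(m,m')\,\nu^N_{m'}\Big\|_{\TV}\le CN^{-4/3}.
\end{equation}
Let $\lambda$ be the law obtained from $\nu_m^{N-1}$ by adding the particle $x_N$. The $\theta$-marginals of $\lambda$ and $\nu_m^N$ have bounded density ratio. Given $\theta$, the two laws differ only in the last particle. Hence $d\lambda/d\nu_m^N\le\exp(C(1+\|x_N\|^2))$. Splitting according to whether $\|x_N\|^2\le\sqrt N$, we get
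\[
\lambda\le e^{C\sqrt N}\nu_m^N+\lambda',
\]
where $\lambda'$ has mass at most $Ce^{-c\sqrt N}$. Propositions~\ref{prop:moments} and~\ref{prop:local} now give
\[
\lambda(\|z\|^2>R_0)+\lambda P_{N^4}(\theta\notin B_m)\le Ce^{-c\sqrt N}.
\]
By Proposition~\ref{prop:local}, $\lambda P_{N^4}$ is within $CN^{-3/2}$ of a mixture of local equilibria. By the last display, all but $CN^{-3/2}$ of the weight of this mixture is on $\nu_m^N$. So $\lambda P_{N^4}$ is within $CN^{-3/2}$ of $\nu_m^N$, and hence of $\nu_m^NP_{N^4}$.

Markov kernels contract total variation, so $\lambda P_{T_N}$ is within $CN^{-3/2}$ of $\nu_m^NP_{T_N}$. The latter is again within $CN^{-3/2}$ of a mixture. Evaluating both on the sets $\{\theta\in B_{m'}\}$ identifies its weights as $A_N(m,m')+O(N^{-3/2})$. Proposition~\ref{prop:euler} replaces $P_{T_N}$ by the Euler steps and proves \eqref{eq:stage}. In particular, each row of $A_N$ sums to at least $1-CN^{-4/3}$, which gives the bound on killing.

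Let $p$ be the weights of the mixture at the end of stage $N_0$. Each $\nu_m^N$ is carried by $\{Y_N=m\}$. By induction using \eqref{eq:stage}, the joint law of $Y_{N_0},\dots,Y_N$ and the state at the end of stage $N$ is within $O(\sum_{j\ge N_0}j^{-4/3})$ of
\[
p(m_{N_0})\prod_{j=N_0+1}^NA_j(m_{j-1},m_j)\;\nu^N_{m_N}(dz).
\]
The bound is uniform in $N$, so it extends from cylinder events to all events for the infinite sequence. This proves (b) and (c). \qed

\section{Proof of Theorem~\ref{thm:noise}}\label{app:B}

\subsection{The model}
Translate so that $m=0$, and write $D^\circ=D^\circ(m)$ and $R=R(m)$. For $s>0$, the function $\Theta(s)=(\tau+s^2)/(1+s^2)$ takes every value strictly between $\tau$ and $1$. By \eqref{eq:steer} we can choose $s_c,s_h>0$, a number $0<\beta<1/\Theta(s_c)$, levels $0<h_0<h_1<\dots<h_4<D^\circ$, and $V_0,V_1$ such that
\[
R/\Theta(s_h)<V_0<V_1<\beta h_0 .
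\]
Put $\cC_j=\cC^\circ\cap\{K<K(m)+h_j\}$. Let $s(\theta)$ be smooth and positive, equal to $s_c$ on $\cC_2$ and to $s_h$ outside $\cC_3$. With $g(\theta)=s(\theta)\theta$, $d_x=d$ and a large constant $a$, define
\[
U(\theta,x)=K(\theta)+\frac a2\|x-g(\theta)\|^2+\frac d2\log\frac{2\pi}a .
\]
The marginal likelihood is $e^{-K}$ and the posterior is $\mathcal N(g(\theta),I/a)$. Since $g$ is linear outside a compact set, \ref{A1} holds. Moreover $Dg(\theta)\theta-g(\theta)$ is bounded, so
\[
\langle v,\nabla U\rangle\ge\mu\|\theta\|^2+\tfrac a2\|x-g(\theta)\|^2-C,
\]
and \ref{A2} holds. The critical points of $U$ are the points $(p,g(p))$ with $\nabla K(p)=0$.

The gradient $\nabla U$ is affine in $x$. So the pair $\mathsf y_n=(\theta_n,N^{-1}\sum_iX^i_n)$ is itself a Markov chain:
\[
\mathsf y_{n+1}=\mathsf y_n-\gamma\nabla U(\mathsf y_n)+\sqrt{2\gamma/N}\,\Sigma^{1/2}\xi_{n+1},\qquad\Sigma=\operatorname{diag}(\tau I,I).
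\]
The proof of \eqref{eq:moment} applies to this chain without change, and $\|\mathsf y_n\|\le\|Z_n\|$.

Where $s(\theta)$ equals a constant $s$, we use the coordinates
\[
r=x-s\theta,\qquad\eta=\frac{\theta+sx}{1+s^2}=\theta+\frac{sr}{1+s^2}.
\]
With a control $u=(\sqrt\tau\,\omega,s\omega)$, the equation $\dot{\mathsf y}=-\nabla U(\mathsf y)+\Sigma^{1/2}u$ becomes
\begin{equation}\label{eq:control}
\dot\eta=\frac{-\nabla K(\theta)+(\tau+s^2)\omega}{1+s^2},\qquad
\dot r=-a(1+s^2)r+s\nabla K(\theta)+s(1-\tau)\omega .
\end{equation}

\subsection{Leaving the chosen well is rare}
Use the coordinates with $s=s_c$. For $\kappa\in(0,1)$ and $a\ge1/\kappa$, put
\[
V=\beta\big(K(\eta)-K(m)\big)+\tfrac12\kappa a\|r\|^2,\qquad\mathcal O(h)=\{\eta\in\cC^\circ,\ V<\beta h\}.
\]
On $\mathcal O(h_1)$ we have $\eta\in\cC_1$ and $\|r\|^2\le2\beta h_1/(\kappa a)$. So $\theta\in\cC_2$ and $\|r\|\le1$ there, once $a$ is large in terms of $\kappa$.

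Let $\mathsf H=-\langle\nabla U,\nabla V\rangle+\langle\nabla V,\Sigma\nabla V\rangle$, and write $G=\|\nabla K(\eta)\|$ and $\varrho=a\|r\|$. We have $\|\nabla K(\theta)-\nabla K(\eta)\|\le C\kappa\varrho$. Using \eqref{eq:control} with $\omega=0$ for the first term of $\mathsf H$, we find
\begin{align*}
-\langle\nabla U,\nabla V\rangle&\le-\frac{\beta G^2}{1+s_c^2}-\kappa\varrho^2+C(\kappa G\varrho+\kappa^2\varrho^2),\\
\langle\nabla V,\Sigma\nabla V\rangle&\le\frac{\beta^2\Theta(s_c)G^2}{1+s_c^2}+C(\kappa G\varrho+\kappa^2\varrho^2),
\end{align*}
with $C$ independent of $\kappa$ and $a$. Since $\beta\Theta(s_c)<1$, a small fixed $\kappa$ gives $\mathsf H\le-c(G^2+\kappa\varrho^2)$ on $\mathcal O(h_1)$. Thus $\mathsf H<0$ there except at the origin, which is also the only zero of $V$.

Now fix $a$, large enough for this subsection and the next. Put $\mathcal O=\mathcal O(h_0)$. Modify $V$ outside $\mathcal O$ so that it is $C^2$, at least $\beta h_0$ there, and constant outside $\mathcal O(h_1)$. Let $W=e^{NV}$. A second-order Taylor bound and a Gaussian integral give, for $\mathsf y\in\mathcal O$ and $\gamma\le N^{-8}$,
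\[
\E_{\mathsf y}W(\mathsf y_1)\le W(\mathsf y)\exp\big(N\gamma\mathsf H(\mathsf y)+C\gamma\big).
\]
Fix $0<\delta_0\le1$ with $V_1+2\delta_0<\beta h_0$, and let $0<\delta\le\delta_0/3$. On $\mathcal O\cap\{V\ge\delta\}$ the function $\mathsf H$ is bounded above by a negative constant. So for $N$ large in terms of $\delta$,
\[
\E_{\mathsf y}W(\mathsf y_1)\le(1-\gamma)W(\mathsf y)+C\gamma e^{N\delta},\qquad\mathsf y\in\mathcal O .
\]
Let $\varsigma$ be the first step at which the chain leaves $\mathcal O$, and let $t=n\gamma$. Stopping and iterating this inequality give, respectively,
\[
\Prob(\varsigma\le n)\le e^{-N\beta h_0}\big(W(\mathsf y_0)+Cte^{N\delta}\big),\qquad
\E[W(\mathsf y_n);\varsigma>n]\le e^{-t}W(\mathsf y_0)+Ce^{N\delta}.
\]
Therefore
\begin{equation}\label{eq:stay}
\Prob(V(\mathsf y_n)>2\delta)\le Ce^{-N\delta}\qquad\text{if }V(\mathsf y_0)<\delta_0\text{ and }N\le t\le e^{NV_1}.
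\end{equation}

\subsection{Returning is less rare}
We claim that for each compact set there is $T_0$ such that, from every point of that set,
\begin{equation}\label{eq:return}
\Prob\big(V(\mathsf y_n)<\delta_0\text{ for some }n\le T_0/\gamma\big)\ge e^{-NV_0}.
\end{equation}
We first steer the deterministic system into $\{V<\delta_0\}$ at a cost $\frac14\int\|u\|^2dt<V_0$.

Start at a critical point $(p,g(p))$ with $p\ne m$, so that $p\notin\cC^\circ$. Take a path $\varphi$ from $p$ to $m$ with $\frac14\int\|\dot\varphi+\nabla K(\varphi)\|^2<\Theta(s_h)V_0$. Stop it when it first meets $\overline{\cC_4}$. The stopped path is at positive distance from $\cC_3$. With $s=s_h$, use in \eqref{eq:control} the control
\[
\omega(t)=\frac{(\dot\varphi+\nabla K(\varphi))\big(t/(1+s^2)\big)}{\tau+s^2}.
\]
Its cost is
\[
\frac14\int(\tau+s^2)\|\omega\|^2dt=\frac1{4\Theta(s_h)}\int\|\dot\varphi+\nabla K(\varphi)\|^2<V_0 .
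\]
As long as $\theta$ stays near the path, the second equation in \eqref{eq:control} gives $\|r\|\le C/a$, with $C$ independent of $a$. Gr\"onwall's lemma in the first equation then gives $\|\theta(t)-\varphi(t/(1+s^2))\|\le C/a$. For large $a$, the solution therefore stays near the path throughout. It ends at a point with $\theta\in\cC^\circ$ and
\[
K(\theta)+\tfrac a2\|x-g(\theta)\|^2\le K(m)+h_4+C/a<K(m)+D^\circ .
\]
Now switch off the control. The left side decreases along the gradient flow, so $\theta$ stays in $\cC^\circ$. The flow converges to the only critical point available, which is the origin. There are finitely many $p$, so one value of $a$ serves for all of them.

From an arbitrary point, the uncontrolled flow converges to a critical point, since $U$ is coercive and its critical points are isolated. By continuous dependence on the initial point, each control above works from a neighbourhood of its critical point. So every point can be steered into the open set $\{V<\delta_0\}$ at cost less than $V_0$. Continuous dependence and compactness reduce the family of controls for a compact set to a finite one.

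For each such control $u$, write the Gaussian variables as normalised increments of a Brownian motion, and shift that Brownian motion by $\sqrt{N/2}\int_0^tu$. The shifted law has relative entropy $\mathcal K=\frac N4\int\|u\|^2dt$. Under it, the Euler scheme converges in probability to the controlled solution as $N\to\infty$, uniformly over the relevant initial points. So the event in \eqref{eq:return} has shifted probability $q_N\to1$. By the entropy inequality, its original probability is at least $\exp(-(\mathcal K+\log2)/q_N)$. This proves \eqref{eq:return}.

\subsection{Combining the stages}
Suppose that $\mathsf y_0$ lies in a fixed bounded set and that $t=n\gamma\ge e^{NV_1}$. Split the interval $[t-e^{NV_1},t-N]$ into blocks of fixed length. By \eqref{eq:moment} and a union bound, there is a fixed compact set containing the chain at the starts of all these blocks, except with probability $e^{-N}$. We can take the blocks long enough for \eqref{eq:return} to apply to this set, and there are at least $ce^{NV_1}$ of them. So the chain visits $\{V<\delta_0\}$ during the interval, except with probability
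\[
e^{-N}+\exp\big(-ce^{N(V_1-V_0)}\big).
\]
Apply \eqref{eq:stay} at the first such visit. Together with \eqref{eq:stay} itself, this shows that
\begin{equation}\label{eq:final}
\Prob(V(\mathsf y_n)>2\delta)\le Ce^{-N\delta}
\end{equation}
in each of the following two cases:
\begin{enumerate}
\item[(I)] $V(\mathsf y_0)<\delta_0$ and $t\ge N$;
\item[(II)] $\|\mathsf y_0\|^2\le R_0$ and $t\ge e^{NV_1}$.
\end{enumerate}

Adding a particle $\xi$ moves the empirical mean $\bar X$ by $(\xi-\bar X)/N$. It therefore carries $\{V\le2\delta_0/3\}$ into $\{V<\delta_0\}$, except with probability $Ce^{-N}$. Suppose that $V\le2\delta_0/3$ at the end of stage $N_0$. By (I) with $\delta=\delta_0/3$, the same is true at the end of every later stage, with probability at least $1-Ce^{-cN_0}$. On this event, (I) for each rational $\delta$ and the Borel--Cantelli lemma give $\vartheta_N\to m$ almost surely.

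By Proposition~\ref{prop:moments}, stage $N_0$ starts with $\|\mathsf y_0\|^2\le R_0$ with probability $1-O(N_0^{-2})$. For a large $N_0$ we have $T_{N_0}\ge T_0+N_0$. So \eqref{eq:return} and (I) show that this stage ends in $\{V\le2\delta_0/3\}$ with positive probability. This proves (i).

If $T_{N_0}\ge e^{V_1N_0}$, case (II) shows that the same event has probability $1-O(N_0^{-2})$. Letting $N_0\to\infty$ along these stages proves (ii). \qed

\end{document}
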